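# Dependent effect modifiers can slow down P-spline estimation in varying coefficient models with censored data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study P-spline smoothing of synthetic responses in a varying coefficient model in which each coefficient has its own effect modifier. The modifiers have marginal densities bounded away from zero and infinity but may be arbitrarily dependent. Covariates and synthetic responses are bounded, and the penalty is asymptotically small. The dependence does not affect the $L_2$ rate, but we show that it can change the pointwise rate. With $K$ knots, errors can be amplified by $K^{\theta^*}$, where $\theta^*$ is an explicit function of the number $d$ of regressors and their condition number $\kappa$. It is positive if and only if $\kappa>(\sqrt d+1)/(\sqrt d-1)$. This exponent is exact for splines of degree zero. For every degree, the worst exponent is below $1/2$ and tends to $1/2$ as $\kappa\to\infty$. Over Hölder classes of order $r>1/2$ the estimator can therefore lose almost half a derivative. A modified spline estimator attains the optimal uniform rate for every $r>0$ when the synthetic responses are estimated at rate $n^{-1/2}$.

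**keywords:** Censoring, Lebesgue constant, P-splines, Uniform convergence, Varying coefficient model

## 1 Introduction

A varying coefficient model (VCM, [10]) lets the slopes of a linear regression change smoothly with other variables, the effect modifiers. Spline estimators are attractive here because one least squares fit delivers all coefficient functions. Their pointwise theory rests on the fact that the bias has the order of the spline approximation error $\rho_n$. This was proved by [13] for a single regression function and by [14] for a VCM with one common modifier. More generally, the bias of a series estimator is controlled by its Lebesgue constant ([1], [3]). For a spline basis with $K$ knots, the general bound on that constant is $K^{1/2}$ ([3], [17]).

With different modifiers, optimal pointwise results rely on conditions on their joint law. The smooth backfitting theory of [15], adapted to censoring in [22], works with joint densities. The same holds for the two-step estimators of [12] and [9] in additive models. The P-spline theory of Hendrickx, Janssen and Verhasselt [11] for censored responses is unusual in assuming only bounds on the marginal densities of the modifiers and on the conditional second moments of the regressors. It covers identical modifiers, independent modifiers and everything in between. Its normality theorem, however, asks for $n^{1/2}\rho_n\to0$, whereas $(n/K)^{1/2}\rho_n\to0$ suffices with a common modifier.

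We ask whether this gap comes from the proof or from the dependence between the modifiers. We work with bounded data and, as in [11], with an asymptotically small penalty. In this setting the gap is real. Each design satisfying these conditions has a Lebesgue constant of order at most $K^\theta$ for some $\theta<1/2$, and no fixed $\theta<1/2$ serves all of them. For piecewise constant splines we determine the worst exponent exactly. For every degree, we give fixed designs on which the worst-case pointwise rate over a Hölder class of order $r>1/2$ is suboptimal for all $K\to\infty$ with $K\le n^{1-\eta}$, $\eta>0$. A different choice of weights removes the loss without increasing the asymptotic variance.

The mechanism resembles Meyers' theorem [16] for elliptic equations, where $L_2$ stability extends only to a limited range of $L_p$ spaces. Our bound for degree zero borrows the test functions of $L_p$-dissipativity and $p$-ellipticity ([4], [2]). The bound for general degree uses polynomial approximation of $1/x$, as in [6]. The modified weights minimize a criterion of Sacks and Ylvisaker [18].

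Sections 2 and 3 introduce the model and the estimator. Section 4 gives the upper and lower bounds, Section 5 the modified estimator and Section 6 a discussion. The formal assumptions and all proofs are in the Appendix.

## 2 Model description

Let $d\ge2$, $\mathbf U\in[-1,1]^d$, $\mathbf X\in\mathbb R^d$ and
$$m(\mathbf U,\mathbf X)=E(Y\mid\mathbf U,\mathbf X)=\beta_1(U_1)X_1+\dots+\beta_d(U_d)X_d. \tag{2.1}$$
The law of $(\mathbf U,\mathbf X)$ is called the design. Write $f_p$ for the density of $U_p$ and $\Sigma(\mathbf u)=E(\mathbf X\mathbf X'\mid\mathbf U=\mathbf u)$. Following [11], we assume that $\mathbf X$ is bounded and that
$$N_1\le f_p\le N_2\ \text{ on }[-1,1],\qquad N_3I\le\Sigma(\mathbf u)\le N_4I, \tag{2.2}$$
for positive constants with $N_3<N_4$. Put
$$\kappa=N_4/N_3,\qquad \omega=(\kappa-1)/(\kappa+1).$$

Given the covariates, the censoring time $C$ is independent of $Y\ge0$ and has a continuous survival function $G$. The data are $n$ independent copies of $(Z,\Delta,\mathbf U,\mathbf X)$, where $Z=\min(Y,C)$ and $\Delta=1_{\{Y\le C\}}$. For fixed $\gamma$, the synthetic response of [7],
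$$Y^*=(1+\gamma)\int_0^Z\frac{dt}{G(t\mid\mathbf U,\mathbf X)}-\frac{\gamma\Delta Z}{G(Z\mid\mathbf U,\mathbf X)},$$
has conditional mean $m$ when $G$ is positive on the range of $Y$. Replacing $G$ by an estimator gives $\hat Y^*$, as in transformation method 1 of [11]. Let $\delta_n$ be a sequence with
$$\max_i|\hat Y_i^*-Y_i^*|=O_p(\delta_n). \tag{2.3}$$

**Remark 1.** If $Y\le\tau$ and $G(\tau\mid\cdot)$ is bounded away from zero, then $Y^*$ is bounded and its conditional variance is at least that of $Y$. For known $G$ we have $\delta_n=0$. If $C$ is independent of $(Y,\mathbf U,\mathbf X)$ and $\int_0^\tau|dG(t)|/\Pr(Y\ge t)<\infty$, the Kaplan–Meier estimator gives $\delta_n=n^{-1/2}$ for a fixed distribution ([8]).

## 3 P-spline estimator

Divide $[-1,1]$ into $K$ equal knot intervals, and let $B_1,\dots,B_{K+q}$ be the normalized B-splines of degree $q\ge0$ on equidistant knots. Put $\mathcal D=d(K+q)$. The vector $\mathbf b_p(u)\in\mathbb R^{\mathcal D}$ holds the values $B_l(u)$ in its $p$-th block and is zero elsewhere. The matrix $\mathbf B(\mathbf u)$ has rows $\mathbf b_p(u_p)'$, and the $n\times\mathcal D$ matrix $\mathbf R$ has rows $\mathbf R_i'=\mathbf X_i'\mathbf B(\mathbf U_i)$.

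Let $\mathbf D_k$ be the difference matrix of order $k\ge1$ and $\mathbf Q_\lambda=\operatorname{diag}(\lambda_p\mathbf D_k'\mathbf D_k)$ with $\lambda_p\ge0$. The P-spline estimator is
$$\hat\beta_p(u)=\mathbf b_p(u)'\mathbf W_\lambda\hat{\mathbf Y}^*,\qquad \mathbf W_\lambda=(\mathbf R'\mathbf R+\mathbf Q_\lambda)^{-1}\mathbf R'.$$

We write $\|\cdot\|_t$ for the $\ell_t$ norm and the induced matrix norm. The Lebesgue constant
$$\Lambda_n=\max_p\sup_u\|\mathbf W_\lambda'\mathbf b_p(u)\|_1$$
is the largest change in the estimate that results from changing each response by at most one. We also use the following notation.

- $\nu_n=K\max_p\lambda_p/n$ measures the penalty.
- $\rho_n$ is the largest $L_\infty$ distance from a $\beta_p$ to the spline space.
- $s_p(u)$ is the standard deviation of $\mathbf b_p(u)'\mathbf W_\lambda\mathbf Y^*$ given the covariates.
- $\mathcal H^r$ is the set of $\boldsymbol\beta$ whose components lie in a fixed Hölder ball of order $r$. For integer $r$, the derivative of order $r-1$ is Lipschitz.

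## 4 Asymptotic behavior

Assumptions A and B are stated in the Appendix. Besides (2.2) and (2.3), they require bounded data, a conditional variance bounded away from zero, $K\to\infty$, $K\le n^{1-\eta}$ and $\nu_n\to0$. The design is fixed, but $\boldsymbol\beta$ may depend on $n$.

### 4.1 Upper bounds

For a probability vector $\pi\in\mathbb R^d$ and $0<\theta\le1/2$, let
$$F(\pi,\theta)=\sum_i\pi_i^{2\theta}\sum_j\pi_j^{2-2\theta}=\sum_{\pi_i\pi_j>0}\pi_i\pi_j\cosh\Big\{(1-2\theta)\log\frac{\pi_i}{\pi_j}\Big\}, \tag{4.1}$$
and put $\Phi_d(\theta)=\max_\pi F(\pi,\theta)$. This function is continuous, and it is strictly decreasing by the second expression. The first expression shows that $\Phi_d(1/2)=1$ and $\Phi_d(0+)=d$.

**Definition 1.** Let $\kappa_d=(\sqrt d+1)/(\sqrt d-1)$. For $\kappa>\kappa_d$, the critical exponent $\theta^*=\theta^*(d,\kappa)$ is the unique solution of
$$\Phi_d(\theta^*)=\Big(\frac{\kappa+1}{\kappa-1}\Big)^2.$$
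For $\kappa\le\kappa_d$ we put $\theta^*=0$.

For example, $\kappa_2=3+2\sqrt2$ and $\theta^*(2,100)\approx0.35$.

**Theorem 1.** *Under Assumption A, $\Lambda_n=O_p(K^\theta)$ in each of the following cases.*

*(a) The degree is arbitrary and $\theta=\bar\theta:=\frac12-\dfrac{c_0}{\sqrt\kappa\,\log d}$, where $c_0>0$ depends only on $q,N_1,N_2$.*

*(b) $q=0$ and $\theta^*<\theta<1/2$.*

*(c) $q=0$, $\kappa<\kappa_d$ and $\theta=0$.*

**Theorem 2.** *Let Assumptions A and B hold and let $\theta$ be as in Theorem 1. Then*
$$\|\hat{\boldsymbol\beta}-\boldsymbol\beta\|_{L_\infty}=O_p\big\{K^\theta(\rho_n+\nu_n+\delta_n)+(K\log n/n)^{1/2}\big\}.$$
*With probability tending to one, $s_p(u)\asymp(K/n)^{1/2}$ uniformly in $u$. If $n^{1/2}K^{\theta-1/2}(\rho_n+\nu_n+\delta_n)\to0$, then for any nonrandom points $u_n$,*
$$\{\hat\beta_p(u_n)-\beta_p(u_n)\}/s_p(u_n)\xrightarrow{d}N(0,1).$$

**Remark 2.** The sup-norm arguments in [11] quote the bias bound of [14], which concerns a common modifier. They also use $\|g\|_{L_\infty}\lesssim K^{-1/2}\|g\|_{L_2}$ for splines $g$ (Property 4 there), where the correct factor is $K^{1/2}$. With that factor, the effect of a root-$n$ error in $\hat G$ is bounded only by the order of the standard error. Since $\bar\theta<1/2$, Theorem 2 shows that the effect is negligible.

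### 4.2 Lower bounds

For $0<\theta<1/2$ and a vector $x$, let $x^\sharp$ have coordinates $\operatorname{sgn}(x_i)|x_i|^{1/\theta-1}$.

**Definition 2.** Let $S$ be a positive definite $d\times d$ matrix and $x$ a vector without zero coordinates, such that
$$(x^\sharp)'Sx=0. \tag{4.2}$$
Rescale $x$ so that $\min_i|x_i|=1$, and put
$$a_i=\operatorname{sgn}(x_i)|x_i|^{-1/\theta},\qquad a_*=\min_i|a_i|,\qquad J=\{u:a_*\le|u|\le1\}.$$
Here $a_*<1$, since otherwise $x^\sharp=x$. Let $\phi\le2/|J|$ be a probability density supported on $J$. A *star design with exponent $\theta$* is generated by drawing $L$ uniformly from $\{0,\dots,d\}$ and proceeding as follows, with indices taken modulo $d$.

- If $L=0$, then $U_1=\dots=U_d$ has density $\phi$.
- If $L\ge1$, then $U_p=a_{p+L}V$, with $V$ uniform on $[-1,1]$.
- Given $L$, the vector $\mathbf X$ is bounded and independent of $\mathbf U$, and $E(X_pX_{p'}\mid L)=S_{p+L,p'+L}$.

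The modifiers thus lie on at most $d+1$ lines through the origin, and
$$(d+1)f_p(u)=\phi(u)+\sum_i\frac{1_{\{|u|\le|a_i|\}}}{2|a_i|}. \tag{4.3}$$
Each $\Sigma(\mathbf u)$ is an average of permuted copies of $S$. Hence (2.2) holds, with $N_3$ and $N_4$ the extreme eigenvalues of $S$.

A simple example is $\theta=1/3$, $x=(1,2)'$ and $S=\left(\begin{smallmatrix}10&-3\\-3&1\end{smallmatrix}\right)$. The lines are $u_2=u_1$, $u_2=8u_1$ and $u_1=8u_2$.

**Proposition 1.** *(a) If $\kappa>\kappa_d$, there is a star design with $N_3=1$, $N_4=\kappa$ and exponent $\theta^*(d,\kappa)$.*

*(b) If $\kappa\ge2$ and $\sqrt\kappa\log d>10$, there is a star design with $N_1=1/6$, $N_2=2$, $N_3=1$, $N_4=\kappa$ and exponent at least $\frac12-\dfrac{5}{\sqrt\kappa\,\log d}$.*

*(c) Let $d\ge3$. Every exponent in $(0,1/2)$ occurs in a star design with $\mathbf X$ independent of $\mathbf U$ and $S=(1-\varrho)I+\varrho\mathbf 1\mathbf 1'$ for some $\varrho\in(0,1)$. Every $\varrho\in(1/(d-1),1)$ occurs with some positive exponent.*

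*In each case $\phi$ can be chosen freely.*

**Theorem 3.** *Consider a star design with exponent $\theta$, any $q\ge0$ and $k\ge1$, and any $K$ and $\lambda_p$ satisfying Assumption A.*

*(a) If $K=O(n^{1/2})$, then $\Pr(\Lambda_n\ge cK^\theta)\to1$ for some $c>0$.*

*(b) Let $r>1/2$. For a suitable $\phi$, depending only on $J$, $q$ and $r$, there are nonrandom $\boldsymbol\beta^{(n)}\in\mathcal H^r$, points $u_n\to0$ and numbers*
$$b_n\gtrsim K^{\theta-r}(\log K)^{-3r-2}$$
*with the following property. If Assumption B holds with $\boldsymbol\beta=\boldsymbol\beta^{(n)}$ and $\delta_n=O(n^{-1/2})$, then*
$$\{\hat\beta_1(u_n)-\beta_1(u_n)-b_n\}/s_1(u_n)\xrightarrow{d}N(0,1).$$
*Consequently, for some $c>0$,*
$$\liminf_n\Pr\Big\{|\hat\beta_1(u_n)-\beta_1(u_n)|\ge c\,n^{-\frac{r-\theta}{2(r-\theta)+1}}(\log n)^{-3r-2}\Big\}>0.$$

**Remark 3.** For $q=0$, Theorems 1 and 3(a) and Proposition 1(a) identify $\theta^*$ as the exact worst-case exponent of $\Lambda_n$. If also $\kappa>\kappa_d$, $1/2<r\le1$ and $\delta_n=O(n^{-1/2})$, Theorems 2 and 3(b) show that the best tuning under Assumption A has worst-case rate exponent $(r-\theta^*)/\{2(r-\theta^*)+1\}$. For every degree, and in the range of Proposition 1(b), the distance from the worst exponent to $1/2$ has exact order $1/(\sqrt\kappa\log d)$.

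**Remark 4.** For normality uniformly in $\boldsymbol\beta$ and $u$ on all designs satisfying (2.2), the condition $n^{1/2}\rho_n\to0$ of [11] cannot be relaxed to $n^{1/2}K^{-\epsilon}\rho_n\to0$ for any fixed $\epsilon>0$. To see this, apply Theorem 3(b) with $\theta>1/2-\epsilon$, $q+1\ge r$, $\lambda_p=0$ and $K\asymp n^a$, where $2(r-\theta)+1<1/a<2(r+\epsilon)$. The relaxed condition holds, but $b_n/s_1(u_n)\to\infty$ in probability.

**Remark 5.** The lower bound is compatible with positive lifetimes. The estimator reproduces constants, so a constant vector $\mathbf c$ may be added to $\boldsymbol\beta^{(n)}$, which tends to zero uniformly in our construction. Let $\mathbf X$ take finitely many values, none orthogonal to $\mathbf c$, and replace it by $\operatorname{sgn}(\mathbf X'\mathbf c)\mathbf X$. This preserves $\mathbf X\mathbf X'$ and, for large $n$, makes $m$ positive and bounded away from zero.

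## 5 A stabilized estimator

The unpenalized least squares weights have the smallest $\ell_2$ norm among all weights that reproduce splines. Theorem 3 shows that their $\ell_1$ norm can be large, so we control both norms. For $\mu=\mu_n\in(0,1]$, let the $l$-th row of $\check{\mathbf W}$ solve the convex problem
$$\min_{\mathbf w\in\mathbb R^n}\Big\{\frac nK\|\mathbf w\|_2^2+\mu\|\mathbf w\|_1^2\Big\}\quad\text{subject to}\quad\mathbf R'\mathbf w=\mathbf e_l, \tag{5.1}$$
where $\mathbf e_l$ is the $l$-th unit vector. Put $\check\beta_p(u)=\mathbf b_p(u)'\check{\mathbf W}\hat{\mathbf Y}^*$. No knowledge of the design is needed. The criterion is of the type in [18]. What has to be shown is that, under (2.2) alone, both norms can be small together.

**Theorem 4.** *Let Assumptions A and B hold.*

*(a) We have*
$$\|\check{\boldsymbol\beta}-\boldsymbol\beta\|_{L_\infty}=O_p\big\{\mu^{-1/2}(\rho_n+\delta_n)+(K\log n/n)^{1/2}\big\}.$$
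*In particular, let $\boldsymbol\beta\in\mathcal H^r$ with $0<r\le q+1$, and let $\delta_n=O(n^{-1/2})$. Then $\mu=1$ and $K\asymp(n/\log n)^{1/(2r+1)}$ give the rate $(\log n/n)^{r/(2r+1)}$.*

*(b) If $\mu\to0$ and $\{n/(K\mu)\}^{1/2}(\rho_n+\delta_n)\to0$, then for any nonrandom points $u_n$,*
$$\{\check\beta_p(u_n)-\beta_p(u_n)\}/s_p(u_n)\xrightarrow{d}N(0,1).$$

The rate in (a) is optimal even for one regression function without censoring ([20]). In (b), $s_p$ is the standard error of the ordinary P-spline estimator. A suitable $\mu_n$ exists whenever the usual condition $(n/K)^{1/2}(\rho_n+\delta_n)\to0$ holds.

## 6 Summary and further research

Under (2.2), dependence between the effect modifiers can cost the lightly penalized P-spline estimator almost half a derivative. The loss is due to the least squares weights, since the estimator of Section 5 avoids it.

For positive degree, the worst exponent lies between $\theta^*$ and $\bar\theta$, and we do not know its exact value. We have not treated penalties with $\nu_n\not\to0$, the model-dependent transformation of [11], or finite sample performance. The density $\phi$ in Theorem 3(b) is continuous on $J$ but oscillates at all scales. This roughness is not needed for Theorem 3(a), and it would be interesting to know whether the loss in rate can occur without it.

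## 7 Appendix

### 7.1 Definitions and properties

**Assumption A.**
1. The design is fixed, satisfies (2.2), and $|X_p|\le N_5$ for all $p$.
2. $K\to\infty$, $K\le n^{1-\eta}$ for some $\eta>0$, and $\nu_n\to0$.

**Assumption B.**
1. For each $n$, the $(\mathbf U_i,\mathbf X_i,Y_i^*)$ are independent and identically distributed, and $\varepsilon^*=Y^*-m(\mathbf U,\mathbf X)$ has conditional mean zero.
2. $|\varepsilon^*|\le N_6$, $\|\boldsymbol\beta\|_{L_\infty}\le N_6$ and $\operatorname{Var}(\varepsilon^*\mid\mathbf U,\mathbf X)\ge N_7>0$.
3. Relation (2.3) holds.

Constants implied by $\lesssim$ and $\asymp$ do not depend on $n$. We use the following known facts.

**Property 1** ([19]). We have $B_l\ge0$, $\int B_l\le2/K$, $\|\mathbf b_p(u)\|_1=1$ and $\|\mathbf b_p(u)\|_2^2\ge1/(q+1)$. A spline $s=\sum_l\alpha_lB_l$ satisfies $\|s\|_{L_2}^2\asymp K^{-1}\|\boldsymbol\alpha\|_2^2$ and $\|s\|_{L_\infty}\asymp\|\boldsymbol\alpha\|_\infty$, with constants depending only on $q$. On $\mathcal H^r$ we have $\rho_n\lesssim K^{-r}$ if $r\le q+1$.

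**Property 2** ([6]). The $\|\cdot\|_\infty$ norm of the inverse of a positive definite band matrix is bounded in terms of the bandwidth and the extreme eigenvalues only.

**Property 3** ([21], Theorem 1.6). Let $\mathbf Z_i$ be independent centered $\mathcal D\times\mathcal D$ matrices with $\|\mathbf Z_i\|_2\le a$. Suppose that $\|\sum E\mathbf Z_i\mathbf Z_i'\|_2$ and $\|\sum E\mathbf Z_i'\mathbf Z_i\|_2$ are at most $v$. Then
$$\Pr\Big(\Big\|\sum\mathbf Z_i\Big\|_2\ge y\Big)\le2\mathcal D\exp\{-y^2/(2v+2ay/3)\}.$$

**Property 4** ([5]). Given $q$ and $r$, there is a compactly supported $\psi$ with $\lceil r\rceil$ continuous derivatives that is orthogonal to all polynomials of degree at most $q$. It can be chosen so that the functions $\psi_{jl}=\psi(2^j\cdot-\,l)$, $j,l\in\mathbb Z$, are orthogonal, with $\int\psi_{jl}^2=2^{-j}$. By the support of $\psi_{jl}$ we mean the smallest closed interval outside which it vanishes.

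Let $\tilde{\mathbf R}$ have rows $\tilde{\mathbf R}_i'=\mathbf X_i'\Sigma(\mathbf U_i)^{-1}\mathbf B(\mathbf U_i)$, and put
$$\hat{\mathbf A}=\frac Kn\mathbf R'\mathbf R,\qquad\hat{\mathbf H}=\frac Kn\tilde{\mathbf R}'\mathbf R,\qquad\mathbf P=\frac Kn\mathbf Q_\lambda.$$
With $\mathbf B=\mathbf B(\mathbf U)$, the expectations of the first two matrices are $\mathbf A=KE\{\mathbf B'\Sigma(\mathbf U)\mathbf B\}$ and $\mathbf H=KE(\mathbf B'\mathbf B)$.

The matrix $\mathbf H$ is block diagonal and banded, and it involves only the marginal densities. By Properties 1 and 2, its eigenvalues are bounded away from zero and infinity and $\|\mathbf H^{-1}\|_\infty\le C_0$, with constants depending only on $q,N_1,N_2$. Moreover $N_3\mathbf H\le\mathbf A\le N_4\mathbf H$, $\|\mathbf A\|_\infty+\|\mathbf H\|_\infty\lesssim1$, and $\|\mathbf P\|_t\le4^k\nu_n$ for all $t$.

### 7.2 Proof of Theorem 1

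**Lemma 1.** *Let $\theta$ be as in Theorem 1 and $t=1/\theta\in(2,\infty]$. Then $\|\mathbf A^{-1}\|_t\lesssim1$.*

*Proof.* Write $\Sigma=\bar N(I-\omega\Gamma)$, where $\bar N=(N_3+N_4)/2$ and $\Gamma(\mathbf u)$ is symmetric with $\|\Gamma(\mathbf u)\|_2\le1$.

(a) Put $\mathbf M=KE(\mathbf B'\Gamma\mathbf B)$ and $\mathbf T=\mathbf H^{-1}\mathbf M$, so that $\mathbf A=\bar N\mathbf H(I-\omega\mathbf T)$. Since $-\mathbf H\le\mathbf M\le\mathbf H$, the matrix $\mathbf H^{1/2}\mathbf T\mathbf H^{-1/2}$ is symmetric with spectrum in $[-1,1]$. The Chebyshev polynomials $T_j$ therefore satisfy $\|T_j(\mathbf T)\|_2\lesssim1$ uniformly in $j$.

The rows of $\Gamma$ have $\ell_1$ norm at most $\sqrt d$, so $\|\mathbf T\|_\infty\le2N_2C_0\sqrt d$. The recursion $T_{j+1}(y)=2yT_j(y)-T_{j-1}(y)$ gives $\|T_j(\mathbf T)\|_\infty\le(C_1\sqrt d)^j$ with $C_1=1+4N_2C_0$. By the Riesz–Thorin theorem,
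$$\|T_j(\mathbf T)\|_t\lesssim(C_1\sqrt d)^{j(1-2\theta)},\qquad\|\mathbf H^{-1}\|_t\lesssim1.$$
On $[-1,1]$ we have the Poisson kernel expansion
$$\frac{\sqrt{1-\omega^2}}{1-\omega y}=1+2\sum_{j\ge1}\zeta^jT_j(y),\qquad\zeta=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\le e^{-2/\sqrt\kappa}.$$
Hence $\|(I-\omega\mathbf T)^{-1}\|_t\lesssim1$ whenever $(1-2\theta)\log(C_1\sqrt d)<2/\sqrt\kappa$. Because $d\ge2$, this holds at $\theta=\bar\theta$, with $\bar\theta>0$, if $c_0$ is small enough in terms of $C_1$.

(b) For $x\ne0$, taking $\pi_i=|x_i|^t/\|x\|_t^t$ in (4.1) gives $\|x\|_2\|x^\sharp\|_2\le\Phi_d(\theta)^{1/2}\|x\|_t^t$. Therefore
$$(x^\sharp)'\Sigma x\ge\bar Nc_\theta\|x\|_t^t,\qquad c_\theta=1-\omega\Phi_d(\theta)^{1/2}>0.$$
For $q=0$ each row of $\mathbf B$ is a coordinate vector, so $(\mathbf B\boldsymbol\alpha)^\sharp=\mathbf B\boldsymbol\alpha^\sharp$. Hölder's inequality now yields
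$$\|\boldsymbol\alpha\|_t^{t-1}\|\mathbf A\boldsymbol\alpha\|_t\ge(\boldsymbol\alpha^\sharp)'\mathbf A\boldsymbol\alpha\ge\bar Nc_\theta KE\|\mathbf B\boldsymbol\alpha\|_t^t\ge2N_1\bar Nc_\theta\|\boldsymbol\alpha\|_t^t.$$

(c) If $\kappa<\kappa_d$, then $c_\theta\ge1-\omega\sqrt d>0$ for every $\theta>0$. Let $t\to\infty$ in (b). ∎

**Lemma 2.** *Under Assumption A there are events $\Omega_n$, determined by the covariates, with $\Pr(\Omega_n)\to1$, on which the following hold.*

*(i) $\|\mathbf R\|_\infty\lesssim1$, $\|\mathbf R'\|_\infty\lesssim n/K$ and $\|\mathbf R\|_2\lesssim(n/K)^{1/2}$, and likewise for $\tilde{\mathbf R}$.*

*(ii) The eigenvalues of $\hat{\mathbf A}$ and $\hat{\mathbf A}+\mathbf P$ are bounded away from zero and infinity.*

*(iii) $\|\hat{\mathbf H}^{-1}\|_2+\|\hat{\mathbf H}^{-1}\|_\infty\lesssim1$.*

*(iv) $\|(\hat{\mathbf A}+\mathbf P)^{-1}\|_\infty\lesssim K^\theta$ for $\theta$ as in Theorem 1.*

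*Proof.* By Chernoff's inequality and a union bound, with probability tending to one no knot interval contains more than $4N_2n/K$ observations of any $U_p$. This gives (i), since $\|\mathbf R\|_2^2\le\|\mathbf R\|_\infty\|\mathbf R'\|_\infty$.

The vectors $\mathbf R_i$ and $\tilde{\mathbf R}_i$ are bounded, and their second moment matrices have norm $O(1/K)$. Property 3, with $a,v\lesssim K/n\le n^{-\eta}$, shows that with probability tending to one
$$\|\hat{\mathbf A}-\mathbf A\|_2+\|\hat{\mathbf H}-\mathbf H\|_2\le n^{-\eta/3}.$$
This gives (ii).

Let $\mathbf N$ stand for $\mathbf A$ or $\mathbf H$, and let $t\in[2,\infty]$ be such that $\|\mathbf N^{-1}\|_t\lesssim1$. Put $\mathbf E=\mathbf N^{-1}(\mathbf N-\hat{\mathbf N})$. By (i) and interpolation, $\|\mathbf E\|_t\lesssim1$. For a fixed integer $j>3/(2\eta)$,
$$\|\mathbf E^j\|_t\le\mathcal D^{1/2}\|\mathbf E\|_2^j\to0.$$
Hence
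$$\hat{\mathbf N}^{-1}=(I-\mathbf E^j)^{-1}(I+\mathbf E+\dots+\mathbf E^{j-1})\mathbf N^{-1}$$
is bounded in $\|\cdot\|_t$. This proves (iii).

With Lemma 1 and $\|\mathbf P\|_t\to0$, it also gives $\|(\hat{\mathbf A}+\mathbf P)^{-1}\|_{1/\theta}\lesssim1$. Then (iv) follows from $\|\boldsymbol\alpha\|_\infty\le\|\boldsymbol\alpha\|_{1/\theta}\le\mathcal D^\theta\|\boldsymbol\alpha\|_\infty$. ∎

*Proof of Theorem 1.* We have $\mathbf W_\lambda=(\hat{\mathbf A}+\mathbf P)^{-1}(K/n)\mathbf R'$. On $\Omega_n$, Lemma 2(i) and (iv) give $\Lambda_n\le\|\mathbf W_\lambda\|_\infty\lesssim K^\theta$. ∎

### 7.3 Proof of Theorem 2

Let $\boldsymbol\alpha^0$ contain the coefficients of best uniform spline approximations to the $\beta_p$, so that $\|\boldsymbol\alpha^0\|_\infty\lesssim1$. Then
$$\hat{\mathbf Y}^*=\mathbf R\boldsymbol\alpha^0+\boldsymbol\varepsilon^*+\mathbf v,\qquad\|\mathbf v\|_\infty=O_p(\rho_n+\delta_n), \tag{7.1}$$
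and
$$\mathbf W_\lambda\hat{\mathbf Y}^*-\boldsymbol\alpha^0=\mathbf W_\lambda\boldsymbol\varepsilon^*+\mathbf W_\lambda\mathbf v-(\hat{\mathbf A}+\mathbf P)^{-1}\mathbf P\boldsymbol\alpha^0.$$
By Lemma 2, the last two terms have maximum norm $O_p\{K^\theta(\rho_n+\delta_n+\nu_n)\}$. On $\Omega_n$ we have $\|\mathbf W_\lambda\|_2\lesssim(K/n)^{1/2}$. Hoeffding's inequality, conditional on the covariates, and a union bound give $\|\mathbf W_\lambda\boldsymbol\varepsilon^*\|_\infty=O_p\{(K\log n/n)^{1/2}\}$. Since $\|\mathbf b_p(u)\|_1=1$, the uniform bound follows.

For $\mathbf b=\mathbf b_p(u)$, the weights $\mathbf w=\mathbf W_\lambda'\mathbf b$ satisfy, on $\Omega_n$,
$$\|\mathbf w\|_2^2=\frac Kn\mathbf b'(\hat{\mathbf A}+\mathbf P)^{-1}\hat{\mathbf A}(\hat{\mathbf A}+\mathbf P)^{-1}\mathbf b\asymp\frac Kn,\qquad\|\mathbf w\|_\infty\lesssim\frac Kn.$$
Thus $s_p(u)^2\asymp K/n$. The conditionally independent summands of $\mathbf w'\boldsymbol\varepsilon^*/s_p(u)$ are uniformly $O\{(K/n)^{1/2}\}$, so Lindeberg's theorem applies. Under the stated condition, all other terms are $o_p\{(K/n)^{1/2}\}$. ∎

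### 7.4 Proof of Proposition 1

Suppose that $\pi$ has positive coordinates and $F(\pi,\theta)=\omega^{-2}$. Put $x_i=\pi_i^\theta$. Then $(x^\sharp)'x=1$ and $\|x\|_2\|x^\sharp\|_2=1/\omega$. Let $O$ be the reflection that exchanges $x/\|x\|_2$ and $x^\sharp/\|x^\sharp\|_2$. The matrix
$$S=\tfrac12(\kappa+1)(I-\omega O)$$
has eigenvalues $1$ and $\kappa$ and satisfies (4.2).

(a) Apply this to a maximizer of $F(\cdot,\theta^*)$. It has no zero coordinate, because moving mass $\epsilon$ to such a coordinate changes the first factor in (4.1) by $\epsilon^{2\theta^*}+O(\epsilon)$ and the second by $O(\epsilon)$.

(b) Take $\pi_1=3/4$ and $\pi_i=1/(4d-4)$ for $i>1$. From $\cosh y\ge1+y^2/2$ we get
$$F(\pi,\theta)\ge1+\tfrac3{16}(1-2\theta)^2\log^2(3d-3).$$
At $\theta_1=1/2-5/(\sqrt\kappa\log d)$ this exceeds $1+16/\kappa$, which is at least $\omega^{-2}$ for $\kappa\ge2$. Hence $F(\pi,\theta)=\omega^{-2}$ for some $\theta\in(\theta_1,1/2)$. Here $a_1=1/(3d-3)$ and the other $a_i$ equal $1$, so (4.3) gives $1/6\le f_p\le2$ almost everywhere.

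(c) The matrix $S$ is invariant under permutations, so $\mathbf X$ can be taken independent of $(L,\mathbf U)$. For $x=(1,-y,\dots,-y)'$ with $0<y<1$ and $t=1/\theta$, equation (4.2) reads
$$(1-\varrho)\{1+(d-1)y^t\}+\varrho\{1-(d-1)y\}\{1-(d-1)y^{t-1}\}=0.$$
Given $t>2$, choose $y$ with $(d-1)y^{t-1}<1<(d-1)y$ and solve for $\varrho\in(0,1)$. Given $\varrho>1/(d-1)$, choose $y$ with $\varrho(d-1)y>1$. The left side is then positive at $t=2$ and tends to $1-\varrho(d-1)y<0$ as $t\to\infty$, so it has a root. ∎

### 7.5 Proof of Theorem 3

For a square integrable $y=y(\mathbf U,\mathbf X)$, write $y_i=y(\mathbf U_i,\mathbf X_i)$. The population fit
$$\bar{\boldsymbol\alpha}(y)=(\mathbf A+\mathbf P)^{-1}KE(\mathbf R_1y_1)$$
minimizes $E(y_1-\mathbf R_1'\boldsymbol\alpha)^2+K^{-1}\boldsymbol\alpha'\mathbf P\boldsymbol\alpha$.

**Lemma 3.** *For nonrandom bounded functions $y$, possibly depending on $n$,*
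$$\|\mathbf W_\lambda\mathbf y-\bar{\boldsymbol\alpha}(y)\|_2=O_p(Kn^{-1/2}\|y\|_{L_\infty}).$$

*Proof.* Put $e_i=y_i-\mathbf R_i'\bar{\boldsymbol\alpha}$. Comparison with $\boldsymbol\alpha=0$ gives $Ee_1^2\le\|y\|_{L_\infty}^2$. Since $\mathbf P\bar{\boldsymbol\alpha}=KE(\mathbf R_1e_1)$,
$$(\hat{\mathbf A}+\mathbf P)(\mathbf W_\lambda\mathbf y-\bar{\boldsymbol\alpha})=\frac Kn\sum_i\{\mathbf R_ie_i-E(\mathbf R_1e_1)\}.$$
The expected squared norm of the right side is $O(K^2n^{-1}\|y\|_{L_\infty}^2)$. Lemma 2(ii) completes the proof. ∎

For tuples of univariate functions, write $\mathbf h(\mathbf U)=(h_p(U_p))_p$ and $\langle\mathbf z,\mathbf h\rangle=E\{\mathbf z(\mathbf U)'\mathbf X\mathbf X'\mathbf h(\mathbf U)\}$. By (2.2), $\langle\mathbf h,\mathbf h\rangle\asymp\|\mathbf h\|_{L_2}^2$. On a star design, conditioning on $L$ and changing variables gives
$$\langle\mathbf z,\mathbf h\rangle=\frac1{d+1}\sum_p\int_{-1}^1h_p\,(\mathcal A\mathbf z)_p,$$
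where
$$(\mathcal A\mathbf z)_p(u)=\phi(u)\sum_{p'}S_{pp'}z_{p'}(u)+\sum_{\ell=1}^d\frac{1_{\{|u|\le|a_{p+\ell}|\}}}{2|a_{p+\ell}|}\sum_{p'}S_{p+\ell,p'+\ell}\,z_{p'}\Big(\frac{a_{p'+\ell}}{a_{p+\ell}}u\Big). \tag{7.2}$$

*Step 1: an unbounded function with bounded image.* Let $g(u)=\operatorname{sgn}(u)|u|^{-\theta}$ and $\mathbf g=(g,\dots,g)$. This is square integrable because $\theta<1/2$. We have $g(a_{i'}u/a_i)=g(u)x_{i'}/x_i$ and $1/(|a_i|x_i)=x_i^\sharp$. For $0<|u|<a_*$ it follows from (4.2) that
$$(\mathcal A\mathbf g)_p(u)=\tfrac12g(u)\,(x^\sharp)'Sx=0.$$
So $\mathcal A\mathbf g$ is bounded and vanishes outside $J$.

*Step 2: the fit of $\mathbf g$ is large near zero.* Let $g_K$ equal $g$ outside $[-1/K,1/K]$ and interpolate it linearly inside. Then $|g_K'(u)|\lesssim(|u|+1/K)^{-1-\theta}$. Let $t_l$ be the midpoint of the support of $B_l$ on the extended knot sequence, and put $\alpha_l=g_K(t_l)$. By Property 1,
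$$\Big|\sum_l\alpha_lB_l(u)-g_K(u)\Big|\lesssim K^{-1}(|u|+1/K)^{-1-\theta},\qquad|\alpha_l-\alpha_{l-1}|\lesssim K^{-1}(|t_l|+1/K)^{-1-\theta}.$$
Consequently $\|\sum_l\alpha_lB_l-g\|_{L_2}^2\lesssim K^{2\theta-1}$ and $\|\mathbf D_k\boldsymbol\alpha\|_2^2\lesssim K^{2\theta}$.

Use these coefficients in every block as a competitor in the population criterion for $y=\mathbf X'\mathbf g(\mathbf U)$. The first component $\bar g_1$ of the population fit then satisfies $\|\bar g_1-g\|_{L_2}\le C_2K^{\theta-1/2}$.

The $L_2$ norm of $g$ on $[0,M/K]$ is at least $(M/K)^{1/2-\theta}$, which exceeds $2C_2K^{\theta-1/2}$ for a large fixed $M$. The norm of $\bar g_1$ on this interval is therefore at least $C_2K^{\theta-1/2}$. Hence there is a nonrandom $u_n\in[0,M/K]$ with $|\bar g_1(u_n)|\gtrsim K^\theta$.

*Step 3: the weights at $u_n$ are large on $J$.* Define the tuple of splines $\mathbf z=K\mathbf B(\cdot)(\mathbf A+\mathbf P)^{-1}\mathbf b_1(u_n)$. Then $\|\mathbf z\|_{L_2}\lesssim K^{1/2}$ and, for every $y$,
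$$\mathbf b_1(u_n)'\bar{\boldsymbol\alpha}(y)=E\{\mathbf X'\mathbf z(\mathbf U)\,y\}. \tag{7.3}$$
In particular $\bar g_1(u_n)=\langle\mathbf g,\mathbf z\rangle$. Steps 1 and 2 give
$$\sum_p\int_J|z_p|\gtrsim K^\theta. \tag{7.4}$$

For the bounded function $y=\mathbf X'\Sigma(\mathbf U)^{-1}\operatorname{sgn}\mathbf z(\mathbf U)$, expression (7.3) equals $\sum_pE|z_p(U_p)|\gtrsim K^\theta$. If $K=O(n^{1/2})$, Lemma 3 shows that $\mathbf b_1(u_n)'\mathbf W_\lambda\mathbf y$ differs from it by $O_p(1)$. This proves (a).

*Step 4: choice of $\phi$ and $\boldsymbol\beta^{(n)}$.* Let $\mathcal I_j$ be the set of $l$ for which the support of $\psi_{jl}$ lies in $J$. Put
$$\phi=|J|^{-1}1_J+\epsilon\sum_{j\ge1}j^{-2}\sum_{l\in\mathcal I_j}\psi_{jl}.$$
The series converges uniformly. For a small fixed $\epsilon>0$, $\phi$ is a density with $\phi\le2/|J|$, and $\int\phi\psi_{jl}=\epsilon j^{-2}2^{-j}$ for $l\in\mathcal I_j$.

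Since $S$ is invertible, (7.4) provides a $p$ such that the spline $f=\sum_{p'}S_{pp'}z_{p'}$ has $\int_J|f|\gtrsim K^\theta$. By the Cauchy–Schwarz inequality, each knot interval contributes $O(1)$ to this integral. The lower bound therefore persists if we keep only the knot intervals contained in $J$.

By (7.2), $(\mathcal A\mathbf z)_p=\phi f+h$, where $h$ is piecewise polynomial of degree at most $q$. Its breakpoints are among the points $\pm a_i$ and $a_i\xi/a_{i'}$, with $\xi$ a knot. Each knot interval contains $O(1)$ of them.

Choose $j$ with $K(\log K)^3\le2^j<2K(\log K)^3$. Let $I\subset J$ be an open knot interval and $M_I=\sup_I|f|$. Markov's inequality for polynomials gives $|f'|\lesssim KM_I$ on $I$. Hence $|f|\ge M_I/2$ on a subinterval of length $\gtrsim1/K$.

This subinterval contains $\gtrsim2^j/K$ supports of functions $\psi_{jl}$, and only $O(1)$ of them meet a breakpoint of $h$. For each of the others, $\int h\psi_{jl}=0$. Replacing $f$ by its value at a point of the support gives
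$$\Big|\int(\mathcal A\mathbf z)_p\psi_{jl}\Big|\ge2^{-j}M_I\big\{\tfrac12\epsilon j^{-2}-O(K2^{-j})\big\}\gtrsim2^{-j}j^{-2}M_I.$$
Summing over these $l$ and over $I$, we obtain
$$\sum_{l\in\mathcal I_j}\Big|\int(\mathcal A\mathbf z)_p\psi_{jl}\Big|\gtrsim j^{-2}\sum_I\frac{M_I}K\gtrsim j^{-2}K^\theta.$$

Let $\beta_p^{(n)}=c\,2^{-jr}\sum_{l\in\mathcal I_j}\pm\psi_{jl}$, with the signs of these integrals, and let the other components be zero. The supports have bounded overlap, so $\boldsymbol\beta^{(n)}\in\mathcal H^r$ for a small fixed $c$, and $\|\boldsymbol\beta^{(n)}\|_{L_\infty}\lesssim K^{-r}$. Moreover
$$b_n:=\langle\mathbf z,\boldsymbol\beta^{(n)}\rangle\gtrsim2^{-jr}j^{-2}K^\theta\asymp K^{\theta-r}(\log K)^{-3r-2}.$$

*Step 5: conclusion.* For large $n$ we have $u_n\notin J$, so $\beta_1^{(n)}(u_n)=0$. By (7.3), Lemma 3 with $y=m$, and Theorem 1(a),
$$\hat\beta_1(u_n)=b_n+\mathbf b_1(u_n)'\mathbf W_\lambda\boldsymbol\varepsilon^*+O_p\{(K^{1-r}+K^{\bar\theta})n^{-1/2}\}.$$
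The remainder is $o_p\{(K/n)^{1/2}\}$ because $r>1/2$ and $\bar\theta<1/2$. The normal limit follows as in Section 7.3.

With limiting probability $\Pr\{N(0,1)>1\}$, the error exceeds $b_n+s_1(u_n)$. The last assertion follows because, for every $K$,
$$K^{\theta-r}+(K/n)^{1/2}\ge n^{-(r-\theta)/\{2(r-\theta)+1\}}.\qquad∎$$

### 7.6 Proof of Theorem 4

We work on $\Omega_n$ and construct feasible weights for (5.1). The matrix $\mathbf W^{(0)}=\hat{\mathbf H}^{-1}(K/n)\tilde{\mathbf R}'$ satisfies $\mathbf W^{(0)}\mathbf R=I$. By Lemma 2,
$$\|\mathbf W^{(0)}\|_\infty\lesssim1,\qquad\|\mathbf W^{(0)}\|_2\lesssim(K/n)^{1/2}.$$
It involves the unknown $\Sigma$, but it serves only as a competitor.

Let $\mathbf W_0=\hat{\mathbf A}^{-1}(K/n)\mathbf R'$ be the unpenalized least squares matrix. With $a=1/\|\hat{\mathbf A}\|_2$, define
$$\mathbf W^{(j+1)}=\mathbf W^{(j)}+a\{(K/n)\mathbf R'-\hat{\mathbf A}\mathbf W^{(j)}\}.$$
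Then $\mathbf W^{(j)}\mathbf R=I$ for all $j$, and $\mathbf W^{(j)}-\mathbf W_0=(I-a\hat{\mathbf A})^j(\mathbf W^{(0)}-\mathbf W_0)$. Lemma 2(i) and (ii) give constants $c_3<1<C_3$ such that, uniformly in $j$,
$$\|\mathbf W^{(j)}-\mathbf W_0\|_2\lesssim c_3^j(K/n)^{1/2},\qquad\|\mathbf W^{(j)}\|_\infty\lesssim C_3^j.$$

Let $\check{\mathbf w}_l$ and $\mathbf w_l^0$ be the $l$-th rows of $\check{\mathbf W}$ and $\mathbf W_0$. The row $\mathbf w_l^0$ lies in the column space of $\mathbf R$, so every feasible $\mathbf w$ satisfies $\|\mathbf w\|_2^2=\|\mathbf w_l^0\|_2^2+\|\mathbf w-\mathbf w_l^0\|_2^2$. Comparing $\check{\mathbf w}_l$ with the $l$-th row of $\mathbf W^{(j)}$ gives, uniformly in $l$ and $j$,
$$\frac nK\|\check{\mathbf w}_l-\mathbf w_l^0\|_2^2+\mu\|\check{\mathbf w}_l\|_1^2\lesssim c_3^{2j}+\mu C_3^{2j}. \tag{7.5}$$

Taking $j=0$ gives $\|\check{\mathbf W}\|_\infty\lesssim\mu^{-1/2}$ and $\max_l\|\check{\mathbf w}_l\|_2\lesssim(K/n)^{1/2}$. By (7.1),
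$$\check{\mathbf W}\hat{\mathbf Y}^*-\boldsymbol\alpha^0=\check{\mathbf W}\boldsymbol\varepsilon^*+\check{\mathbf W}\mathbf v.$$
Since $\check{\mathbf W}$ depends only on the covariates, part (a) follows from Hoeffding's inequality as in Section 7.3.

If $\mu\to0$, let $j\to\infty$ slowly in (7.5). This gives $\max_l\|\check{\mathbf w}_l-\mathbf w_l^0\|_2=o\{(K/n)^{1/2}\}$. Also $\|\mathbf W_\lambda-\mathbf W_0\|_2\lesssim\nu_n(K/n)^{1/2}$. Hence $\mathbf b_p(u_n)'(\check{\mathbf W}-\mathbf W_\lambda)\boldsymbol\varepsilon^*$ has conditional mean zero and conditional variance $o(K/n)$. Under the condition in (b),
$$\check\beta_p(u_n)-\beta_p(u_n)=\mathbf b_p(u_n)'\mathbf W_\lambda\boldsymbol\varepsilon^*+o_p\{(K/n)^{1/2}\},$$
and the limit follows from Section 7.3. ∎
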